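# Sign-Rank of Equality Compositions: A Lifting Theorem and an Exponential Separation from the Factorization Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the unbounded-error communication complexity of every total Boolean function $f$ of $k$ Equality tests on sufficiently long blocks, up to a square and a factor $O(\log^2 k)$. The governing parameter is the hitting set complexity $h$ of $f$, a one-sided form of certificate complexity: the sign-rank lies between $2^h$ and $2^{O(h^2\log^2k)}$. This answers a question of Hart and Hosseini (ECCC, 2026), who settled the case of OR. The lower bound uses Ramsey's theorem to control the cross ratios of an arbitrary low-rank realization.

We also construct total Boolean matrices with factorization norm $\gamma_2\le k$ and sign-rank at least $2^k$. This strengthens the exponential separation of Hart and Hosseini from margin complexity to the exact $\gamma_2$ norm, where their spectral bound gives only $O(k)$. In particular, there are $N\times N$ matrices with $\gamma_2=O(\log\log N)$ and sign-rank $\Omega(\log N/\log\log N)$.

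## 1 Introduction

A real matrix *realizes* a 0/1 matrix $F$ if it is positive on the ones of $F$ and negative on the zeros. The least rank of a realization is the *sign-rank* $\mathrm{rank}^{\pm}(F)$. Its logarithm equals the unbounded-error communication complexity $\mathrm{UPP}(F)$, up to an additive constant [PS86]. All logarithms are to base two.

For $f:\{0,1\}^k\to\{0,1\}$, consider the matrix

$$(f\circ\mathsf{EQ}_n)(x,y)=f(\mathbf 1[x_1=y_1],\dots,\mathbf 1[x_k=y_k]),\qquad x_i,y_i\in\{0,1\}^n.$$

Its sign-rank is at most $4^k$ for every $n$ [HHP+22], and at most three when $f$ is AND. Hart and Hosseini [HH26] recently proved that it lies in $[2^k,2^{k+1})$ when $f$ is OR and $n\ge10k2^k$. They asked whether some complexity measure of $f$ roughly determines the sign-rank for large $n$. They also identified an obstacle: the sign-rank of an arbitrary $(k/2)\times(k/2)$ matrix can be encoded in $f$.

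We show that such a measure exists once polylogarithmic factors in $k$ are allowed in the communication cost. For $D\subseteq[k]$, let $f[D]$ be the value of $f$ when exactly the tests in $D$ fail. Call $T\subseteq D$ a *certificate for $D$* if

$$f[D']=f[D]\qquad\text{whenever }T\subseteq D'\subseteq D.$$

Thus a certificate pays for failed tests and gets the successful ones for free. Let $\mathrm{HSC}(f)$ be the least $h$ such that every $D$ has a certificate of size at most $h$. This is the *hitting set complexity* of Knop, Lovett, McGuire, and Yuan [KLMY21]. It equals $1$ for AND and $k$ for OR.

**Theorem 1.** *For every $k\ge2$ there is $n_0$ such that, for all $n\ge n_0$ and every total function $f:\{0,1\}^k\to\{0,1\}$ with $h=\mathrm{HSC}(f)$,*

$$2^h\le\mathrm{rank}^{\pm}(f\circ\mathsf{EQ}_n)\le(3k+1)^{2h^2\log(k+1)}.$$

*If $f$ is monotone, the upper bound improves to $(3k+1)^h$. Both upper bounds are valid for all $n$.*

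In communication terms, for $n\ge n_0$,

$$\mathrm{HSC}(f)-O(1)\le\mathrm{UPP}(f\circ\mathsf{EQ}_n)\le O(1+\mathrm{HSC}(f)^2\log^2k).$$

**Remark 2.** The upper bound must depend on $k$. The predicates of [HH26, Remark 16] have $h\le2$, and encoding a random matrix makes their sign-rank $\Omega(k)$ [AFR85]. Our proof uses compactness and does not estimate $n_0$. The case of OR shows that $n_0$ must be exponential in $k$ [HH26, Remark 2].

Our second result concerns the *factorization norm* $\gamma_2(F)$. This is the minimum of $\max_{x,y}\|a_x\|\,\|b_y\|$ over all exact factorizations $F(x,y)=\langle a_x,b_y\rangle$. Margin complexity is the relaxation in which the inner products need only be at least $1$ on the ones and at most $-1$ on the zeros, so $\mathrm{mc}(F)\le2\gamma_2(F)+1$.

The matrix $\mathsf{OR}_k\circ\mathsf{EQ}_n$ has margin complexity $O(k)$, which gives the exponential separation in [HH26]. Its $\gamma_2$ norm, however, is about $2^k$, the same order as its sign-rank. We show that one can pass to a submatrix on which no two tests succeed together, and keep the lower bound of $2^k$.

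**Theorem 3.** *For every $k\ge2$ there is an $N\times N$ total 0/1 matrix $F$, with $N=2^{O(k2^k)}$, whose rows and columns are labelled by words of length $k$ so that*

$$F(x,y)=\sum_{i=1}^k\mathbf 1[x_i=y_i],\qquad\gamma_2(F)\le k,\qquad\mathrm{rank}^{\pm}(F)\ge2^k.$$

*This size is obtained probabilistically. There is also an explicit such matrix with $N$ triply exponential in $k$.*

Every 0/1 matrix of this form has sign-rank less than $2^{k+1}$ [HH26, Theorem 1]. The lower bound is therefore optimal for such matrices up to a factor of two.

### 1.1 Applications

**Dimension reduction.** Random projection gives

$$\mathrm{rank}^{\pm}(F)=O(\mathrm{mc}(F)^2\log N)\tag{1}$$

for $N\times N$ matrices [BDES02, LMSS07]. Hart and Hosseini obtained $\mathrm{mc}(F)=O(\log\log N)$ together with sign-rank $\Omega(\log N/(\log\log N)^2)$. Theorem 3 improves both sides of this statement.

**Corollary 4.** *For all large $N$, some $N\times N$ total 0/1 matrix $F$ has*

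$$\gamma_2(F)=O(\log\log N),\qquad\mathrm{rank}^{\pm}(F)=\Omega\Big(\frac{\log N}{\log\log N}\Big).$$

Thus the factor $\log N$ in (1) is nearly necessary even when the given inner products take only two values.

**Sums of equalities.** A matrix of the form $\mathbf 1[a(x)=b(y)]$ is called *blocky*. Hambardzumyan, Hatami, and Hatami [HHH23] conjectured that Boolean matrices of bounded $\gamma_2$ norm are signed sums of boundedly many blocky matrices. Any statement of this kind bounds sign-rank by a function of $\gamma_2$. Theorem 3 shows that this function is at least exponential.

The closest analogue in the bounded-error model is the sink function of Chattopadhyay, Mande, and Sherif [CMS20]. It is a sum of $k$ blocky matrices and has randomized complexity $\Omega(k)$. Its sign-rank is polynomial in $k$ by (1).

**Intersections and direct sums.** Bun and Juvekar [BJ26] proved that the AND of two problems can have exponentially larger unbounded-error complexity than either problem. For Equality compositions, the increase is at most quadratic, up to logarithmic factors in $k$. Put $U(f)=\log\sup_n\mathrm{rank}^{\pm}(f\circ\mathsf{EQ}_n)$, and let $f^{\oplus m}$ be the XOR of $m$ copies of $f$ on disjoint variables.

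**Corollary 5.** *For total functions $f,g$ on $k\ge2$ bits and every $m\ge1$,*

$$U(f\wedge g)=O\big((U(f)+U(g))^2\log^2k\big),\qquad U(f^{\oplus m})\ge m\,\mathrm{HSC}(f)=\Omega\Big(\frac{m\sqrt{U(f)}}{\log k}\Big).$$

**Predicates without a large OR.** One can apply the theorem of [HH26] to other predicates by fixing and identifying variables until an OR, or its negation, remains. An OR of $t$ tests obtained this way gives a set $D$ and disjoint sets $B_1,\dots,B_t\subseteq D$ with $f[D\setminus B_j]\ne f[D]$. The largest $t$ for which such sets exist is the *monotone block sensitivity* of $f$ [KLMY21]. Theorem 1 gives strong bounds even when this parameter is constant.

**Corollary 6.** *For all large $k$, some total function $f$ on $k$ bits has monotone block sensitivity at most three and satisfies $\mathrm{rank}^{\pm}(f\circ\mathsf{EQ}_n)=\Omega(k/\log^2k)$ for all large $n$.*

The following question asks whether Theorem 3 is optimal for general matrices.

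**Question 7.** Is $\mathrm{rank}^{\pm}(F)\le2^{O(\gamma_2(F))}$ for every total 0/1 matrix $F$?

### 1.2 Technical motivations

Loff and Mukhopadhyay [LM19] proved lifting theorems for Equality in the deterministic model. For sign-rank, the standard approach lifts a smooth dual witness for threshold degree [RS10]; see also the discussion in [BJ26]. Threshold degree cannot be the right measure here, since it equals one for OR.

On the matrices of Theorem 3, Forster's bound [For02] is $O(k)$ and the VC dimension is $O(k^2)$. The one-sided witness bound of [HH26] is also $O(k)$. Indeed, suppose that $A_{xy}\le-1$ on the zeros of $F$, and that at least half the entries of $F$ are zero. Writing $J$ for the all-ones matrix, we have

$$N^2/2\le\langle A,F-J\rangle\le(k+1)N\|A\|_{\mathrm{op}}.$$

Hence the resulting bound $N/\|A\|_{\mathrm{op}}$ is at most $2(k+1)$.

**Idea of proof of Theorem 1.** Order the alphabet. A row that differs from a column in every coordinate lies in one of $2^k$ orthants around it. After an application of Ramsey's theorem, rows in the same orthant are asymptotically proportional. Call two orthants equivalent if their rows are asymptotically proportional to each other. A realization of rank $r$ has at most $r$ classes.

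We show that fixing one suitable coordinate halves the number of classes. After at most $\log r$ steps one class remains, and equalities in the unfixed coordinates can no longer change the sign. The fixed coordinates then form a certificate. The use of Ramsey's theorem to force rapid growth is familiar from the work of Bukh and Matoušek [BM14] on real sequences.

**Idea of proof of Theorem 3.** Take few enough random rows and columns of $\mathsf{OR}_k\circ\mathsf{EQ}_n$ that double agreements can be deleted. As in [HH26], group the vectors of a low-dimensional realization into small cells. We enlarge each cell of rows or columns to the smallest product set containing it. A flow argument then extends the squared inner products from the sample to the whole grid. The spectral witness of [HH26] applies to this extension.

**Organization.** Section 2 collects the tools. Section 3 proves the upper bounds. Section 4 proves the two lower bounds and the corollaries.

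## 2 Preliminaries

Sign-rank does not increase on passing to a submatrix. Repeating rows or columns changes neither sign-rank nor $\gamma_2$. We write $\mathbb N=\{0,1,\dots\}$ and apply $\operatorname{sgn}$ to vectors coordinatewise.

**Covering.** By comparison of volumes, the unit ball of an $r$-dimensional normed space can be partitioned into at most $(1+4/\varepsilon)^r$ sets of diameter at most $\varepsilon$.

**Lemma 8 (Three close columns).** *Let $M$ have rank at most $r$, no zero row, and $2\cdot9^r+1$ columns. There are columns $t<t'<t''$ such that, in every row, the three entries in these columns differ pairwise by at most half the largest absolute value in that row.*

*Proof.* Scale each row to have largest absolute value one. The columns now lie in the $\ell_\infty$ unit ball of the column space. Apply the covering bound with $\varepsilon=1/2$ and the pigeonhole principle. □

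We use three published results.

**Isotropic position** [For02]; see [HH26, Lemma 11]. A matrix of sign-rank $r$ has a realization $\langle u_x,v_y\rangle$ by unit vectors in $\mathbb R^r$ with $\mathbb E_{x,y}\langle u_x,v_y\rangle^2=1/r$.

**Product Ramsey theorem** [GRS90, Section 5.1]. Given $k,m,c$, let $q$ be sufficiently large. For every $c$-coloring of $\binom{[q]}4^k$, there are $m$-element sets $S_1,\dots,S_k\subseteq[q]$ such that $\binom{S_1}4\times\dots\times\binom{S_k}4$ is monochromatic.

**Weil's bound** [LN97, Theorem 5.38]. If $p>k$ is prime and $P\in\mathbb F_p[t]$ is nonconstant of degree at most $k$, then $|\mathbb E_t\,e^{2\pi iP(t)/p}|\le(k-1)/\sqrt p$.

## 3 Sign-rank Upper Bounds

We first convert certificates into a decision list whose rules check that certain tests fail. The halving step follows the idea of Yannakakis's protocol for clique versus independent set [Yan91].

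**Lemma 9.** *Let $f$ be total, $h=\mathrm{HSC}(f)$, and $w=2h^2\log(k+1)$. For every nonempty family $Z\subseteq2^{[k]}$ there is a set $S$, with $|S|\le w$, such that $Z_S=\{D\in Z:S\subseteq D\}$ is nonempty and $f[\cdot]$ is constant on it.*

*Proof.* Fix a certificate $T(D)$ of size at most $h$ for each $D$. There are at most $Q=(k+1)^h$ distinct certificates, and $f[T(D)]=f[D]$. Write $T\to T'$ if some $D$ with $T(D)=T$ contains $T'$.

If $f[T]\ne f[T']$, the relations $T\to T'$ and $T'\to T$ cannot both hold. Otherwise their witnesses $D,D'$ would both contain $T\cup T'$, and the two certificates would assign different values to $f[D\cap D']$.

Start with $S=\varnothing$, and put

$$\mathcal T_b=\{T(D):D\in Z_S,\ f[D]=b\}\qquad(b=0,1).$$

Suppose both families are nonempty. Each pair in $\mathcal T_0\times\mathcal T_1$ misses one of its two arrows. By averaging, there are $b$ and $T\in\mathcal T_b$ such that $T'\not\to T$ for at least half the members $T'$ of $\mathcal T_{1-b}$.

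Replace $S$ by $S\cup T$. The family $Z_S$ stays nonempty, because its members with certificate $T$ survive. Every member with certificate $T'\not\to T$ is removed. Hence the product $|\mathcal T_0||\mathcal T_1|$ is at least halved. It starts at no more than $Q^2/4$, so it reaches zero within $2\log Q$ steps. Each step adds at most $h$ elements to $S$. □

*Proof of the upper bounds in Theorem 1.* Apply Lemma 9 to $Z=2^{[k]}$, remove $Z_S$, and repeat. This gives distinct sets $S_1,S_2,\dots$ of size at most $w$ and bits $b_1,b_2,\dots$ such that $f[D]=b_j$ for the first $j$ with $S_j\subseteq D$.

View the blocks as integers. Using separated scales as in [HHP+22, GHIS25], define

$$H(x,y)=\sum_j\varepsilon^j(2b_j-1)\prod_{i\in S_j}(x_i-y_i)^2.$$

The $j$th product is positive if all tests in $S_j$ fail, and zero otherwise. For small $\varepsilon>0$, the first nonzero term determines the sign. Thus $H$ realizes $f\circ\mathsf{EQ}_n$, and

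$$\operatorname{rank}H\le\sum_{|S|\le w}3^{|S|}\le(3k+1)^w.$$

If $f$ is monotone, then $f[D]=0$ exactly when $D$ contains a minimal set $S$ with $f[S]=0$. Such a set is its own only certificate, so $|S|\le h$. Summing over these sets gives the realization $\frac12-\sum_S\prod_{i\in S}(x_i-y_i)^2$, of rank at most $(3k+1)^h$. □

## 4 Sign-rank Lower Bounds

Sections 4.1 and 4.2 complete the proof of Theorem 1. Section 4.3 proves Theorem 3 and can be read independently.

### 4.1 Homogeneous realizations

The *order type* of a quadruple $(x,x';y,y')$ of points in $\mathbb N^k$ records, for each $i$, the relative order of $x_i,x'_i,y_i,y'_i$, including ties.

**Lemma 10.** *Suppose $\mathrm{rank}^{\pm}(f\circ\mathsf{EQ}_n)\le r$ for all $n$. For infinitely many $m$, one can choose a realization $H_m$ of $f\circ\mathsf{EQ}$ over the alphabet $\{0,\dots,m\}$, of rank at most $r$, so that the following holds. For all $x,x',y,y'\in\mathbb N^k$, the limit*

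$$\chi(x,x';y,y')=\lim_{m\to\infty}\frac{H_m(x,y)\,H_m(x',y')}{H_m(x,y')\,H_m(x',y)}$$

*exists in $[-\infty,\infty]$ and depends only on the order type of the quadruple.*

*Proof.* Fix $m$ and take a realization over a very large alphabet. Given four-element sets $Q_1,\dots,Q_k$, list the quadruples of points of $\prod_iQ_i$ in lexicographic order. Color $(Q_1,\dots,Q_k)$ by the list of arctangents of their cross ratios, rounded down to multiples of $1/m$.

The product Ramsey theorem gives homogeneous sets $S_i$ of size $m+4$. Set aside the three largest elements of each $S_i$, and relabel the rest increasingly as $0,\dots,m$. Let $H_m$ be the resulting submatrix.

The values of a quadruple in coordinate $i$ can be completed to a four-element set using the elements set aside. Two quadruples of the same order type then occupy the same position in their lists. The arctangents of their cross ratios therefore differ by at most $1/m$. There are finitely many order types, so a subsequence has the required limits. □

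Fix this sequence and write $H$ for $H_m$. All limits below are taken as $m\to\infty$, with the points fixed. We write $a\sim b$ if $a/b\to1$. Each argument involves finitely many points, so its estimates hold simultaneously for large $m$.

We need one determinant estimate. Suppose a sequence of $p\times p$ matrices with nonzero entries satisfies

$$\left|\frac{M(s,t)M(s',t')}{M(s,t')M(s',t)}\right|\to\infty\qquad(s<s',\ t<t').\tag{2}$$

Removing an inversion from a permutation multiplies the absolute value of its term in $\det M$ by a factor tending to infinity. The diagonal term therefore dominates all others, and $M$ eventually has rank $p$.

**Lemma 11.** *Let $\sigma,\sigma'\in\{\pm1\}^k$, and suppose*

$$\operatorname{sgn}(x-y)=\operatorname{sgn}(x-y')=\sigma,\qquad\operatorname{sgn}(x'-y)=\operatorname{sgn}(x'-y')=\sigma'.$$

*Then $\chi(x,x';y,y')\in\{0,1,+\infty\}$. If $\sigma=\sigma'$, it equals $1$.*

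*Proof.* Call the limit $c$. Double all coordinates, and let $y''$ be the midpoint of $y$ and $y'$. The quadruples $(x,x';y,y'')$ and $(x,x';y'',y')$ have the original order type. The product of their cross ratios is the cross ratio of $(x,x';y,y')$. Thus $c=c^2$, which proves the first statement.

Now let $\sigma=\sigma'$. Take arithmetic progressions $x^1,\dots,x^{r+1}$ and $y^1,\dots,y^{r+1}$ with differences $\operatorname{sgn}(x'-x)$ and $\operatorname{sgn}(y'-y)$. Place them so that $\operatorname{sgn}(x^s-y^t)=\sigma$ for all $s,t$. Then $\chi(x^s,x^{s'};y^t,y^{t'})=c$ whenever $s<s'$ and $t<t'$.

If $c=\infty$, the matrix $H(x^s,y^t)$ satisfies (2). If $c=0$, it satisfies (2) after its rows are reversed. Both cases contradict $\operatorname{rank}H\le r$. □

### 4.2 Arbitrary outer predicates

*Proof of the lower bound in Theorem 1.* The sign-rank of $f\circ\mathsf{EQ}_n$ is bounded and nondecreasing in $n$. Let $r$ be its eventual value. We show that every $D$ has a certificate of size at most $\log r$. Since there are finitely many $f$ on $k$ bits, this gives a common $n_0$.

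The case $D=\varnothing$ is trivial. By fixing the blocks outside $D$ to equal values, we may assume $D=[k]$, where now $k\ge1$. Take $H$ from Lemma 10, and put

$$L=r+8k2^k+4,\qquad\Omega=\{1,\dots,L\}^k,\qquad d_t=(t,\dots,t).$$

For $\sigma\in\{\pm1\}^k$, let $x^\sigma$ have $i$th coordinate $L+1$ if $\sigma_i=1$, and $0$ otherwise. For $y,y'\in\Omega$, define

$$R_{\sigma\sigma'}(y)=\frac{H(x^{\sigma'},y)}{H(x^\sigma,y)},\qquad c_{\sigma\sigma'}(y,y')=\lim\frac{R_{\sigma\sigma'}(y')}{R_{\sigma\sigma'}(y)}=\chi(x^\sigma,x^{\sigma'};y,y').$$

This limit lies in $\{0,1,\infty\}$ and depends on $y,y'$ only through $\operatorname{sgn}(y'-y)$. Write $\sigma\approx\sigma'$ if it equals $1$ for all $y,y'$. This is an equivalence relation.

**Step 1: there are at most $r$ classes.** First note that

$$c_{\sigma\sigma'}(d_1,d_2)=1\quad\Longrightarrow\quad\sigma\approx\sigma'.\tag{3}$$

Indeed, the hypothesis gives $R_{\sigma\sigma'}(y)\sim R_{\sigma\sigma'}(d_L)$ for every $y\in[L-1]^k$, and every value of $\operatorname{sgn}(y'-y)$ occurs in this smaller grid.

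By (3), representatives of distinct classes are linearly ordered by the transitive relation $c_{\sigma\sigma'}(d_1,d_2)=\infty$. Suppose there were $r+1$ of them, listed in this order as $\sigma^1,\dots,\sigma^{r+1}$. Then the matrix $H(x^{\sigma^s},d_t)$, for $s,t\in[r+1]$, would satisfy (2), which is impossible.

**Step 2: neighboring orthants.** Suppose $\sigma\not\approx\sigma'$ differ only in coordinate $i$, with $\sigma_i=1$ and $\sigma'_i=-1$. Write $c=c_{\sigma\sigma'}$. We claim that

$$c(y,y')=\infty\qquad\text{whenever }y_i<y'_i,\tag{4}$$

whatever the other coordinates are.

We first exclude $c(y,y')=0$. Suppose it holds, and put $\pi=\operatorname{sgn}(y'-y)$ and $p=2\cdot9^r+1$. Define columns $y^1,\dots,y^p$ and rows $x^0,\dots,x^p$ by

$$y^t_i=2t,\qquad x^s_i=2s+1,$$

and, for $j\ne i$, by

$$y^t_j=p+1+\pi_jt,\qquad x^s_j=(1+\sigma_j)(p+1).$$

Then $\operatorname{sgn}(x^s-y^t)$ is $\sigma$ for $t\le s$ and $\sigma'$ for $t>s$. The matrix

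$$M(s,t)=H(x^s,y^t)/H(x^0,y^t)\tag{5}$$

has rank at most $r$.

For $s<t<t'$, Lemma 11 gives $M(s,t)\sim M(s,t')$. For $t<t'\le s$, the quadruple $(x^s,x^0;y^t,y^{t'})$ has the order type of $(x^\sigma,x^{\sigma'};y,y')$, so $M(s,t)/M(s,t')\to0$.

Take $t<t'<t''$ from Lemma 8 and consider row $s=t'$. Its largest absolute value is asymptotically attained in column $t'$ or $t''$. Its entry in column $t$ is negligible in comparison. This contradicts Lemma 8.

Hence $c(y,y')\in\{1,\infty\}$ whenever $y_i<y'_i$. Suppose the value $1$ occurs. Since only $\operatorname{sgn}(y'-y)$ matters, we may take $y_i=1$ and $y'_i=4$. Then

$$1=c(y,y')=c(y,d_2)\,c(d_2,d_3)\,c(d_3,y'),$$

where each factor is $1$ or $\infty$. Thus $c(d_2,d_3)=1$, and (3) gives $\sigma\approx\sigma'$. This contradiction proves (4).

**Step 3: one coordinate splits the classes.** Let $\mathcal C$ be a subcube of $\{\pm1\}^k$ that meets more than one class. We claim that $\mathcal C$ has a free coordinate $i$ such that no class meets both $\mathcal C\cap\{\sigma_i=1\}$ and $\mathcal C\cap\{\sigma_i=-1\}$.

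For an edge $e=\{\sigma,\sigma'\}$ of $\mathcal C$ in direction $j$, with $\sigma_j=1$, put $\varphi_e=\log|R_{\sigma\sigma'}|$. Call $e$ *active* if $\sigma\not\approx\sigma'$. Since $\mathcal C$ is connected, some edge is active.

For an inactive edge, $\varphi_e(y')-\varphi_e(y)\to0$. For an active edge in direction $j$, this difference tends to $+\infty$ whenever $y_j<y'_j$, by (4). Take $m$ large enough that all differences of the latter kind are positive.

Let $\Phi_j$ be the sum of $\varphi_e$ over the active edges in direction $j$, and put

$$\Delta_j=\Phi_j(d_{L-1})-\Phi_j(d_2),\qquad\Delta=\max_j\Delta_j.$$

Then $\Delta\to\infty$. Choose $i$ with $\Delta_i=\Delta$.

For each $j$, the nonnegative numbers $\Phi_j(d_{t+1})-\Phi_j(d_{t-1})$, with $3\le t\le L-2$, sum to at most $2\Delta$. Choose $t_j$ for which this number is at most $2\Delta/(L-4)$. Define $y,y'\in\Omega$ by

$$y_i=1,\qquad y'_i=L,\qquad y_j=y'_j=t_j\quad(j\ne i).$$

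If $e$ is active in a direction $j\ne i$, then both $\varphi_e(y)$ and $\varphi_e(y')$ lie between $\varphi_e(d_{t_j-1})$ and $\varphi_e(d_{t_j+1})$. Therefore

$$|\varphi_e(y')-\varphi_e(y)|\le\frac{2\Delta}{L-4}.$$

In direction $i$, we have $\Phi_i(y')-\Phi_i(y)\ge\Delta$. So some edge $e^*$ in that direction satisfies

$$\varphi_{e^*}(y')-\varphi_{e^*}(y)\ge2^{-k}\Delta.$$

These choices depend on $m$, but there are finitely many possibilities. Pass to a subsequence on which $i,y,y',e^*$ are fixed.

Let $\sigma,\sigma'\in\mathcal C$ have $\sigma_i=1$ and $\sigma'_i=-1$. Join them in $\mathcal C$ by a path consisting of $e^*$ and at most $2k$ edges in other directions. Summing along the path gives

$$\log\left|\frac{R_{\sigma\sigma'}(y')}{R_{\sigma\sigma'}(y)}\right|\ge\Big(2^{-k}-\frac{4k}{L-4}\Big)\Delta-o(1)\ge2^{-k-1}\Delta-o(1)\to\infty.$$

Thus $\sigma\not\approx\sigma'$, as claimed.

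**Step 4: the certificate.** Start with the whole cube and apply Step 3 repeatedly, each time keeping a half that meets at most half the current classes. By Step 1, we reach a subcube $\mathcal C$ inside one class after fixing a set $T$ of at most $\log r$ coordinates.

Suppose $T\subseteq D'\subsetneq[k]$ and $f[D']\ne f[D]$. Put $E=[k]\setminus D'$. The coordinates in $E$ are free in $\mathcal C$. Choose $\sigma,\sigma'\in\mathcal C$ that agree outside $E$, with $\sigma=1$ and $\sigma'=-1$ on $E$.

With $p=2\cdot9^r+1$, define new rows $x^0,\dots,x^p$ and columns $y^1,\dots,y^p$ by

$$x^s_j=s,\quad y^t_j=t\quad(j\in E),\qquad x^s_j=1+\sigma_j,\quad y^t_j=1\quad(j\notin E),$$

and define $M$ by (5). For $s\ne t$, all tests fail on $(x^s,y^t)$, so $M(s,t)>0$. On $(x^s,y^s)$, exactly the tests in $D'$ fail, so $M(s,s)<0$.

We have $M(s,t)\sim M(s,t')$ for $s<t<t'$ by Lemma 11. The same holds for $t<t'<s$, because $\sigma\approx\sigma'$.

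Take $t<t'<t''$ from Lemma 8 and consider row $t'$. One of its entries in these three columns asymptotically attains the largest absolute value in the row. The middle entry is negative and the outer entries are positive. Two of them therefore differ by at least $1-o(1)$ times the largest absolute value, contrary to Lemma 8.

Hence $T$ is a certificate for $D$, and $2^{|T|}\le r$. □

### 4.3 Sparse submatrices of OR of Equalities

A *box* in $[q]^k$ is a set $A_1\times\dots\times A_k$. Throughout this section, put

$$\varepsilon=2^{-2k-4},\qquad C=(1+4/\varepsilon)^{2^k}.$$

Call a multiset $X$ in $[q]^k$ a *sampler* if every union $B$ of at most $C$ boxes satisfies

$$\frac{|X\cap B|}{|X|}\le\frac{|B|}{q^k}+\varepsilon.$$

**Lemma 12.** *Let $X,Y$ be samplers in $[q]^k$, where $q\ge2$. Define $F(x,y)=\mathbf 1[\exists i:x_i=y_i]$ on $X\times Y$. If the fraction of ones in $F$ is less than $(\varepsilon/C)^2$, then $\mathrm{rank}^{\pm}(F)\ge2^k$.*

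*Proof.* Suppose $r=\mathrm{rank}^{\pm}(F)\le2^k-1$, and take a realization by unit vectors in isotropic position.

**Grouping the vectors.** Partition the sphere into at most $C$ cells of diameter at most $\varepsilon$. This partitions $X$ into parts $X_a$ of relative size $\mu_a$, and $Y$ into parts $Y_b$ of relative size $\nu_b$. Discard the parts of relative size less than $\varepsilon/C$. This removes at most an $\varepsilon$ fraction of each side.

Choose representative vectors $u_a,v_b$ from the remaining parts, and put $K_{ab}=\langle u_a,v_b\rangle^2$. Passing to representatives changes an inner product by at most $2\varepsilon$ and its square by at most $4\varepsilon$. Hence

$$\sum_{a,b}\mu_a\nu_bK_{ab}\ge\frac1r-6\varepsilon.\tag{6}$$

Let $B_a$ and $B'_b$ be the smallest boxes containing $X_a$ and $Y_b$. Suppose a point of $B_a$ and a point of $B'_b$ agree in some coordinate. Then a point of $X_a$ and a point of $Y_b$ agree in that coordinate, so $F$ has a one in $X_a\times Y_b$. By the density assumption, it also has a zero there. It follows that $|\langle u_a,v_b\rangle|\le2\varepsilon$, so for such $a,b$,

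$$K_{ab}\le4\varepsilon^2.\tag{7}$$

**Extending to the grid.** Form a network with an arc of capacity $\mu_a$ from the source to each $a$. Add arcs of infinite capacity from $a$ to the points of $B_a$, and an arc of capacity $q^{-k}$ from each point of $[q]^k$ to the sink.

Consider a finite cut, and let $\mathcal A$ be the set of indices on its source side. Since $X$ is a sampler, the capacity of the cut is at least

$$\sum_{a\notin\mathcal A}\mu_a+q^{-k}\Big|\bigcup_{a\in\mathcal A}B_a\Big|\ge\sum_a\mu_a-\varepsilon.$$

Take a maximum flow, and let $p_a(x)$ be $q^k$ times the flow from $a$ to $x$. Then $p_a\ge0$ is supported on $B_a$, and

$$\sum_ap_a(x)\le1,\qquad\mathbb E\,p_a\le\mu_a,\qquad\sum_a(\mu_a-\mathbb E\,p_a)\le\varepsilon.$$

Here and below, expectations are over the whole grid. Construct functions $p'_b$ for the columns in the same way. For $x,y\in[q]^k$, put

$$G(x,y)=\sum_{a,b}p_a(x)p'_b(y)K_{ab}=\Big\langle\sum_ap_a(x)\,u_a\otimes u_a,\ \sum_bp'_b(y)\,v_b\otimes v_b\Big\rangle.$$

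Both vectors in the last expression have norm at most one. By (6), $\mathbb E\,G\ge1/r-8\varepsilon$. By (7), $0\le G(x,y)\le4\varepsilon^2$ whenever $x$ and $y$ agree in some coordinate.

**Applying the witness.** Following [HH26], let $W=(J_q-\frac q2\mathrm{Id}_q)^{\otimes k}$. Its entries equal one on pairs with no agreement. Also $\|W\|_{\mathrm{op}}=(q/2)^k$ and $\mathbb E|W(x,y)|\le(3/2)^k$.

The factorization of $G$ and Cauchy–Schwarz give

$$\mathbb E[W(x,y)G(x,y)]\le q^{-k}\|W\|_{\mathrm{op}}=2^{-k}.$$

In the other direction,

$$\mathbb E[W(x,y)G(x,y)]\ge\frac1r-8\varepsilon-4\varepsilon^2\big(1+(3/2)^k\big)>\frac1r-4^{-k}.$$

Thus $1/r<2^{-k}+4^{-k}<1/(2^k-1)$, a contradiction. □

*Proof of Theorem 3.* It suffices to find equally large $X,Y$ that satisfy the hypotheses of Lemma 12, such that each $x\in X$ and $y\in Y$ agree in at most one coordinate. Then $F(x,y)=\sum_i\mathbf 1[x_i=y_i]$. This is the inner product of the indicator vectors of $\{(i,x_i):i\in[k]\}$ and $\{(i,y_i):i\in[k]\}$, so $\gamma_2(F)\le k$.

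**A random construction.** Put $\ell=8kC/\varepsilon^2$ and $q=32k^3C^2/\varepsilon^3$. Choose $q\ell$ rows and $q\ell$ columns independently and uniformly from $[q]^k$.

There are at most $2^{qkC}$ unions of $C$ boxes. By Hoeffding's inequality, the rows violate the sampler condition with $\varepsilon/2$ in place of $\varepsilon$ with probability at most

$$2^{qkC}e^{-q\ell\varepsilon^2/2}=2^{qkC}e^{-4qkC}<1/10.$$

The same holds for the columns. By Markov's inequality, each of the following events has probability at most $1/4$:

- more than $2k^2\ell^2$ row-column pairs agree in two or more coordinates;
- more than a $4k/q$ fraction of the row-column pairs agree somewhere.

Fix an outcome that avoids all four bad events. Delete $2k^2\ell^2$ rows, including every row involved in a double agreement, and delete equally many columns.

The deleted fraction on each side is $2k^2\ell/q\le\varepsilon/2$, so the remaining multisets are samplers. The fraction of ones is at most $16k/q<(\varepsilon/C)^2$. Finally, $N\le q\ell=2^{O(k2^k)}$.

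**An explicit construction.** Let $p$ be the least prime exceeding $(2^Ck^2/\varepsilon)^2$, and use the alphabet $\mathbb F_p^k$. Put

$$\Gamma=\{(t,t^2,\dots,t^k):t\in\mathbb F_p\},\qquad e=(0,\dots,0,1).$$

Let $X$ consist of the words with $x_{i+1}-x_i\in\Gamma$ for all $i<k$. Let $Y$ consist of those with $y_{i+1}-y_i\in\Gamma+e$ for all $i<k$. Both sets have size $p^{2k-1}$.

Suppose $x_i=y_i$ and $x_j=y_j$ with $i<j$. Then two sums of $j-i$ elements of $\Gamma$ differ by $(j-i)e$. Since $j-i<k$, their parameters have the same first $j-i$ power sums. By Newton's identities, the two multisets of parameters are equal. This forces $(j-i)e=0$, which is false.

The words in $X$, and those in $Y$, are walks in a Cayley digraph on $\mathbb F_p^k$. By Weil's bound, its transition operator is within $(k-1)/\sqrt p$ of the averaging operator in operator norm. Replace the $k-1$ transitions by averaging operators one at a time. This shows that the probability of any box differs from its uniform measure by at most $k^2/\sqrt p$.

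Intersections of boxes are boxes. By inclusion–exclusion, the error for a union of $C$ boxes is therefore at most $2^Ck^2/\sqrt p\le\varepsilon$. So $X$ and $Y$ are samplers. Each coordinate of a random word is uniform, and hence the fraction of ones is at most $k/p^k<(\varepsilon/C)^2$. □

### 4.4 Applications

*Proof of Corollary 4.* Fix a constant $c$ such that the random construction has order at most $2^{ck2^k}$. Given $N$, take the largest $k$ with $ck2^k\le\log N$, and repeat rows and columns to reach order $N$. Then $k=O(\log\log N)$, and maximality gives $2^k=\Omega(\log N/\log\log N)$. □

*Proof of Corollary 5.* The union of a certificate for $f$ and a certificate for $g$ is a certificate for $f\wedge g$. Thus

$$\mathrm{HSC}(f\wedge g)\le\mathrm{HSC}(f)+\mathrm{HSC}(g)\le U(f)+U(g),$$

and the upper bound of Theorem 1 gives the first statement.

A certificate for $f^{\oplus m}$ restricts to a certificate in each copy, as one sees by varying that copy alone. Therefore $\mathrm{HSC}(f^{\oplus m})\ge m\,\mathrm{HSC}(f)$. Now apply the lower bound of Theorem 1 to $f^{\oplus m}$ and the upper bound to $f$. □

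*Proof of Corollary 6.* Erdős [Erd63] showed that there is a tournament on $[k]$ in which every set of at most $t$ vertices is beaten by a single vertex, where $2^t=\Omega(k/\log^2k)$. Set $f[D]=1$ if $D$ has a *winner*, meaning a member that beats all its other members. Set $f[D]=0$ otherwise.

The set $[k]$ has no winner, while every set of size at most $t$ is contained in a set with a winner. Hence $\mathrm{HSC}(f)>t$, and Theorem 1 gives the sign-rank bound.

It remains to bound the monotone block sensitivity. If $D$ has a winner, every set whose removal changes the value contains that winner, so no two such sets are disjoint.

Suppose instead that $D$ has no winner, and that $B_1,\dots,B_4\subseteq D$ are disjoint sets such that $D\setminus B_a$ has a winner $j_a$. Then $B_a$ contains the nonempty set of vertices of $D$ that beat $j_a$. The vertices $j_a$ are therefore distinct, and each beats at most one of the other three. This is impossible, because four vertices span six arcs. □

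## References

[AFR85] N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. In *FOCS*, 1985.

[BDES02] S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3:441–461, 2002.

[BJ26] M. Bun and M. Juvekar. $\mathsf{UPP}^{\mathsf{cc}}$ is not closed under intersection. arXiv:2610.37634, 2026.

[BM14] B. Bukh and J. Matoušek. Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. *Duke Mathematical Journal*, 163(12), 2014.

[CMS20] A. Chattopadhyay, N. S. Mande, and S. Sherif. The log-approximate-rank conjecture is false. *Journal of the ACM*, 67(4), 2020.

[Erd63] P. Erdős. On a problem in graph theory. *The Mathematical Gazette*, 47:220–223, 1963.

[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4):612–625, 2002.

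[GHIS25] M. Göös, N. Harms, V. Imbach, and D. Sokolov. Sign-rank of $k$-Hamming distance is constant. In *FOCS*, 2025.

[GRS90] R. L. Graham, B. L. Rothschild, and J. H. Spencer. *Ramsey Theory*. Second edition, Wiley, 1990.

[HH26] G. Hart and K. Hosseini. Exponential separation of sign-rank and margin complexity. *Electronic Colloquium on Computational Complexity*, Report No. 306, 2026.

[HHH23] L. Hambardzumyan, H. Hatami, and P. Hatami. Dimension-free bounds and structural results in communication complexity. *Israel Journal of Mathematics*, 253, 2023.

[HHP+22] H. Hatami, P. Hatami, W. Pires, R. Tao, and R. Zhao. Lower bound methods for sign-rank and their limitations. In *APPROX/RANDOM*, 2022.

[KLMY21] A. Knop, S. Lovett, S. McGuire, and W. Yuan. Log-rank and lifting for AND-functions. In *STOC*, 2021. arXiv:2010.08994.

[LM19] B. Loff and S. Mukhopadhyay. Lifting theorems for Equality. In *STACS*, 2019.

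[LMSS07] N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 27(4):439–463, 2007.

[LN97] R. Lidl and H. Niederreiter. *Finite Fields*. Second edition, Cambridge University Press, 1997.

[PS86] R. Paturi and J. Simon. Probabilistic communication complexity. *Journal of Computer and System Sciences*, 33(1):106–123, 1986.

[RS10] A. A. Razborov and A. A. Sherstov. The sign-rank of $\mathrm{AC}^0$. *SIAM Journal on Computing*, 39(5):1833–1855, 2010.

[Yan91] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.
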